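# A SHORT PROOF OF THE ITERATION BOUND FOR KHEIRFAM'S PREDICTOR-CORRECTOR ALGORITHM FOR SYMMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that Kheirfam's predictor-corrector algorithm for symmetric cone optimization, started at a strictly feasible point close to the $\mu^0$-center, is well defined and reaches duality gap $\varepsilon$ in $O(\sqrt r\log(r\mu^0/\varepsilon))$ iterations. Here $r$ is the rank of the underlying Euclidean Jordan algebra. One lemma handles both steps of the algorithm, and it tracks only the largest eigenvalue of the scaled iterate and the duality gap. The proof covers the original parameters and also allows longer predictor steps.

**Keywords:** Symmetric cone optimization, predictor-corrector method, Darvay's direction, arithmetic-geometric mean inequality, polynomial complexity.

**MSC:** 90C51.

## 1. INTRODUCTION

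Symmetric cone optimization (SCO) is a common setting for linear, second-order cone and semidefinite optimization. Primal-dual interior-point methods for it originate with Nesterov and Todd [8], and were developed in the language of Euclidean Jordan algebras by Faybusovich [4] and by Schmieta and Alizadeh [9]. Darvay [2] obtained a new search direction for linear optimization by taking the square root of the centering equation before linearizing it. Wang and Bai [11] carried this direction over to SCO. Wang, Kong, Tao and Lesaja [12] later sharpened the analysis of full Nesterov-Todd (NT) steps by means of further Jordan-algebraic results.

Mizuno, Todd and Ye [7] showed, for linear optimization, that one corrector step per predictor step is enough. Kheirfam [5] combined this scheme with Darvay's direction for SCO, and treated a convex quadratic version in [6]. The main result of [5], its Theorem 20, says that the algorithm is well defined and needs $O(\sqrt r\log(r\mu^0/\varepsilon))$ iterations.

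The proof in [5] estimates the Jordan product of the new primal and dual iterates in the old scaling. It gets feasibility from a continuity argument for determinants. It then passes to the new scaling through similarity relations, a norm inequality from [9] and an eigenvalue inequality from [10]. Three further lemmas on the corrector step are quoted from [11].

We prove the same theorem, for the same algorithm, without any of these tools. The idea is that an upper bound on each of $r$ numbers, together with the value of their sum, also bounds them from below. We apply this to the squared eigenvalues of the scaled iterate. Their sum is the scaled duality gap, which is known exactly, and the upper bound comes from the scalar inequality $2\gamma-t\le\gamma^2/t$. No estimate of a Jordan product of non-commuting elements is needed. We know of no earlier analysis of the algorithm along these lines. The ingredients that are already known are credited where they appear.

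Section 2 recalls the basic facts, proves the eigenvalue bound and defines the search directions. Section 3 states the algorithm. Section 4 contains the analysis and ends with the main result, Theorem 5. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Euclidean Jordan algebra

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. We write $x\preceq s$ if $s-x\in\mathcal K$. The inner product is $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and $\|\cdot\|$ is the associated Frobenius norm. The quadratic representation is $P(u)z=2u\circ(u\circ z)-u^2\circ z$. We use three standard facts.

**(F1)** *Spectral decomposition* [3, Sections III.1–III.2]. Each $z\in\mathcal J$ can be written as $z=\sum_{i=1}^r\lambda_i(z)c_i$ for a Jordan frame $c_1,\dots,c_r$, where $\sum c_i=e$. Powers of $z$ are formed on the eigenvalues, $\operatorname{tr}z=\sum\lambda_i(z)$, and $\|z\|^2=\sum\lambda_i(z)^2$. The cone $\mathcal K$ is convex, and $z$ lies in $\mathcal K$ (in $\operatorname{int}\mathcal K$) exactly when its eigenvalues are nonnegative (positive). In particular,

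$$-\|z\|e\preceq z\preceq\|z\|e,\qquad\text{and}\qquad \|z\|\le\operatorname{tr}z\quad\text{if } z\succeq0. \tag{1}$$

**(F2)** *Quadratic representation* [3, Sections II.3 and III.2]. For $u\in\operatorname{int}\mathcal K$, the map $P(u)$ is self-adjoint and maps each of $\mathcal K$ and $\operatorname{int}\mathcal K$ onto itself. Hence it preserves $\preceq$. Also $P(u)^{-1}=P(u^{-1})$, $P(u)^{1/2}=P(u^{1/2})$, and

$$(P(u)z)^{-1}=P(u)^{-1}z^{-1}\qquad(z\in\operatorname{int}\mathcal K).$$

**(F3)** *NT-scaling point* [4, Lemma 3.2]. For $x,s\in\operatorname{int}\mathcal K$, exactly one $w\in\operatorname{int}\mathcal K$ satisfies $x=P(w)s$.

With this $w$ and with $\mu>0$, the scaled iterate is

$$v=v(x,s;\mu):=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu}\in\operatorname{int}\mathcal K,\qquad\text{so that}\qquad\langle x,s\rangle=\mu\|v\|^2. \tag{2}$$

The next lemma bounds $v$ from information in an arbitrary scaling. For matrices, it is the operator-norm case of the arithmetic-geometric mean inequality of Bhatia and Kittaneh [1]. Comparisons of $s$ with multiples of $x^{-1}$, as in the proof, also underlie proximity measures in [8].

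**Lemma 1** *Let $x,s,u\in\operatorname{int}\mathcal K$ and $\gamma,\mu>0$. If $P(u)^{-1}x+P(u)s\preceq2\gamma e$, then $v=v(x,s;\mu)$ satisfies $\mu v^2\preceq\gamma^2e$.*

**Proof** Put $z=P(u)^{-1}x\in\operatorname{int}\mathcal K$. Since $2\gamma-t\le\gamma^2/t$ for $t>0$, (F1) and (F2) give

$$P(u)s\preceq2\gamma e-z\preceq\gamma^2z^{-1}=\gamma^2P(u)x^{-1}.$$

Thus $s\preceq\gamma^2x^{-1}$. Applying $P(w)^{1/2}$ and using (F2) again, we get $\sqrt\mu\,v\preceq\gamma^2(\sqrt\mu\,v)^{-1}$. The two sides share a Jordan frame, so $\mu\lambda_i(v)^2\le\gamma^2$ for all $i$. ∎

### 2.2 The problem background

Let $A:\mathcal J\to\mathbb R^m$ be a surjective linear map with adjoint $A^T$, and let $b\in\mathbb R^m$ and $c\in\mathcal J$. The primal and dual problems are

$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies both linear equations and $x,s\in\operatorname{int}\mathcal K$. Its duality gap is $\langle x,s\rangle$. It is the $\mu$-center when $v=e$, and its proximity to the $\mu$-center is measured by

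$$\delta(x,s;\mu):=\|e-v\|.$$

Both search directions of [5] solve, for a suitable $p\in\mathcal J$, the system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=p, \tag{3}$$

where

$$d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$

The first two equations say that $d_x$ lies in the kernel of $AP(w)^{1/2}$ and $d_s$ in its orthogonal complement. So $d_x$ and $d_s$ are the two orthogonal components of $p$, and they determine $\Delta y$ because $A^T$ is injective. Hence (3) has a unique solution, which is linear in $p$ and satisfies $\langle d_x,d_s\rangle=0$.

Darvay's direction corresponds to $p=2(e-v)$, and the affine-scaling direction to $p=-2v$.

## 3. THE PREDICTOR-CORRECTOR ALGORITHM

The algorithm of [5] is as follows. Whenever (3) is solved, $w$ and $v$ are computed from the current $x$, $s$ and $\mu$.

---

**Input:** an accuracy $\varepsilon>0$; parameters $0<\tau<1$ and $0<\theta<\frac12$; a strictly feasible $(x^0,y^0,s^0)$ and $\mu^0>0$ with $\delta(x^0,s^0;\mu^0)\le\tau$.

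Set $(x,y,s):=(x^0,y^0,s^0)$ and $\mu:=\mu^0$.

**While** $\langle x,s\rangle>\varepsilon$ **do**

1. *Corrector step.* Solve (3) with $p=2(e-v)$, and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.
2. *Affine-scaling (predictor) step.* Solve (3) with $p=-2v$, and add $\theta(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.
3. Set $\mu:=(1-2\theta)\mu$.

---

## 4. ANALYSIS

Each step of the algorithm adds the solution of (3) with $p=2(a-v)$, where $a=e$ for the corrector and $a=(1-\theta)v$ for the predictor. We therefore begin with a general $a$. The auxiliary element $q$ in the proof is, up to a factor, the one used in [2, 11].

**Lemma 2** *Let $(x,y,s)$ be strictly feasible, $\mu,\mu'>0$ and $v=v(x,s;\mu)$. Let $a\in\mathcal J$ satisfy $\|a-v\|<\lambda_{\min}(a)$, and obtain $(x',y',s')$ by adding the solution of (3) with $p=2(a-v)$. Then $(x',y',s')$ is strictly feasible, and $v'=v(x',s';\mu')$ satisfies*

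$$\mu'(v')^2\preceq\mu\,\lambda_{\max}(a)^2e,\qquad\mu'\|v'\|^2=\mu\left(\|a\|^2-\|a-v\|^2\right). \tag{4}$$

**Proof** Put $q=(d_x-d_s)/2$. Since $d_x$ and $d_s$ are orthogonal, $\|q\|=\|d_x+d_s\|/2=\|a-v\|$. With $w$ the scaling point of $x$ and $s$, we have

$$P(w)^{-1/2}x'=\sqrt\mu\,(a+q),\qquad P(w)^{1/2}s'=\sqrt\mu\,(a-q). \tag{5}$$

By (1), $a\pm q\succeq(\lambda_{\min}(a)-\|q\|)e$, and this lower bound lies in $\operatorname{int}\mathcal K$. Hence $x',s'\in\operatorname{int}\mathcal K$. The linear constraints are preserved by (3).

The sum of the two elements in (5) is $2\sqrt\mu\,a$. So Lemma 1, applied to $x',s',\mu'$ with $u=w^{1/2}$ and $\gamma=\sqrt\mu\,\lambda_{\max}(a)$, gives the first part of (4). Their inner product is $\langle x',s'\rangle=\mu(\|a\|^2-\|q\|^2)$, which by (2) is the second part. ∎

### 4.1 The affine-scaling step

Put $\kappa:=\theta^2/(1-2\theta)$, so that $(1-\theta)^2/(1-2\theta)=1+\kappa$.

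**Lemma 3** *Let $(x,y,s)$ be strictly feasible, $\mu>0$, $v=v(x,s;\mu)$ and $\eta=\operatorname{tr}(e-v^2)$. Assume that $v^2\preceq e$ and $\sigma:=\eta+r\kappa<1$. Then the point $(x^p,y^p,s^p)$ given by the affine-scaling step is strictly feasible, and for $\mu^p=(1-2\theta)\mu$,*

$$\langle x^p,s^p\rangle\le r\mu^p,\qquad\delta(x^p,s^p;\mu^p)\le1-\sqrt{1-\sigma}.$$

**Proof** The numbers $1-\lambda_i(v)^2$ are nonnegative and sum to $\eta$. Hence $\eta\ge0$ and $\lambda_{\min}(v)^2\ge1-\eta>r\kappa$. For $a=(1-\theta)v$ this gives

$$\|a-v\|^2\le\theta^2r=(1-2\theta)r\kappa<(1-\theta)^2\lambda_{\min}(v)^2=\lambda_{\min}(a)^2.$$

By Lemma 2 with $\mu'=\mu^p$, the new point is strictly feasible, and $v^p=v(x^p,s^p;\mu^p)$ satisfies

$$(v^p)^2\preceq(1+\kappa)e,\qquad\|v^p\|^2=\frac{(1-\theta)^2-\theta^2}{1-2\theta}\,\|v\|^2=r-\eta.$$

The bound on the gap follows from (2).

The same two relations say that $h:=e-(v^p)^2$ satisfies $h+\kappa e\succeq0$ and $\langle h,e\rangle=\operatorname{tr}h=\eta\ge0$. Expanding $\|h+\kappa e\|^2$ and then using (1), we get

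$$\|h\|\le\|h+\kappa e\|\le\operatorname{tr}(h+\kappa e)=\sigma.$$

In particular, every eigenvalue $\lambda$ of $v^p$ is at least $\sqrt{1-\sigma}$. The usual identity $1-\lambda=(1-\lambda^2)/(1+\lambda)$ now yields

$$\|e-v^p\|\le\frac{\sigma}{1+\sqrt{1-\sigma}}=1-\sqrt{1-\sigma}.\qquad∎$$

### 4.2 The corrector step

The corrector produces a point of the kind needed in Lemma 3. The statement below is implicit in the computations of [2, 11]. We keep it in this form instead of converting it into a bound on the proximity measure.

**Lemma 4** *Let $(x,y,s)$ be strictly feasible, $\mu>0$ and $\delta:=\delta(x,s;\mu)<1$. Then the point $(x^+,y^+,s^+)$ given by the corrector step is strictly feasible, and $v^+=v(x^+,s^+;\mu)$ satisfies*

$$(v^+)^2\preceq e,\qquad\operatorname{tr}\left(e-(v^+)^2\right)=\delta^2.$$

**Proof** Take $a=e$ and $\mu'=\mu$ in Lemma 2. ∎

### 4.3 Fixing the parameters

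The only condition we need on $\tau\in(0,1)$ and $\theta\in(0,\frac12)$ is

$$r\kappa=\frac{r\theta^2}{1-2\theta}\le2\tau(1-\tau). \tag{6}$$

The parameters of [5] are $\tau=\frac12$ and $\theta=\frac5{16\sqrt r}$.¹ They satisfy (6) for every $r\ge1$, because $1-2\theta\ge\frac38$ and so

$$r\kappa\le\frac{25}{256}\cdot\frac83=\frac{25}{96}<\frac12.$$

More generally, for $\tau=\frac12$ condition (6) reads $2r\theta^2+2\theta\le1$, that is, $\theta\le1/(1+\sqrt{1+2r})$.

### 4.4 Complexity bound

**Theorem 5** *Let $\tau\in(0,1)$ and $\theta\in(0,\frac12)$ satisfy (6), and let $\varepsilon,\mu^0>0$. Let $(x^0,y^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu^0)\le\tau$. Then the algorithm is well defined: all iterates are strictly feasible, and $\delta(x,s;\mu)\le\tau$ after every iteration. It stops with $\langle x,s\rangle\le\varepsilon$ after at most*

$$\max\left\{1,\left\lceil\frac1{2\theta}\log\frac{r\mu^0}{\varepsilon}\right\rceil\right\}$$

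*iterations. In particular, for $\tau=\frac12$ and $\theta=\frac5{16\sqrt r}$, the number of iterations is*

$$O\left(\sqrt r\,\log\frac{r\mu^0}{\varepsilon}\right).$$

**Proof** Suppose that an iteration starts at a strictly feasible point with proximity $\delta\le\tau$. By Lemma 4 and (6), the corrected point satisfies the assumptions of Lemma 3, with $\eta=\delta^2$ and

$$\sigma\le\tau^2+2\tau(1-\tau)=1-(1-\tau)^2<1.$$

So the iteration ends at a strictly feasible point whose proximity is at most $1-\sqrt{1-\sigma}\le\tau$. By induction, this holds for every iteration.

Lemma 3 also shows that after $k\ge1$ iterations

$$\langle x,s\rangle\le r\mu^0(1-2\theta)^k\le r\mu^0\exp(-2\theta k).$$

The right-hand side is at most $\varepsilon$ once $k\ge\frac1{2\theta}\log(r\mu^0/\varepsilon)$. The particular parameters satisfy (6) by Section 4.3, and for them $\frac1{2\theta}=\frac85\sqrt r$. ∎

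With the usual choice $\mu^0=\langle x^0,s^0\rangle/r$, the quantity $r\mu^0$ is the initial duality gap.

## 5. CONCLUSION

We have derived the main theorem of [5] from the standard facts (F1)–(F3) alone. In either step, the new iterates in the old scaling are $a+q$ and $a-q$. Their sum bounds the eigenvalues of the new scaled iterate from above, and their inner product gives its norm. These two facts keep the algorithm near the central path.

The same proof admits $\tau=\frac12$ with $\theta=1/(1+\sqrt{1+2r})$. This lowers the factor $\frac85\sqrt r$ in the iteration bound to $\frac12(1+\sqrt{1+2r})$, without changing its order.

---

¹ Many formulas, including these two values, were illegible in our copy of [5] and had to be reconstructed. The values given here reproduce the constant $0.4151$ in Section 4.4 of [5]. Theorem 5 holds for every pair satisfying (6).
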